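# The Phase Diagram of a Stochastic Growth-Interaction Process with Dense Recruitment and Fast Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a stochastic growth-interaction process forgets its initial state. Trees arrive in $\mathbb R^d$ according to a homogeneous Poisson process, with one of two initial sizes, and have independent exponential natural lifetimes. Their sizes are logistic diffusions with square-root noise, and a tree whose size reaches zero dies. The interaction is pairwise, purely inhibitory and of finite range, and consists of a crowding term and a shading term. We work in the regime where shading is strong and short-ranged, recruitment is dense, and growth is fast given the other parameters. There the long-run behaviour is decided by an explicit threshold $\theta\in(0,1)$ and by the maximal Tukey depth $D\le 1/2$ of a distribution built from the crowding kernel. If $\theta<D$ or $\theta>1-D$, the process has a unique stationary law and converges to it. If $D<\theta<1-D$, it has a dense and a sparse stationary law, each stable under finite disturbances. In dimension $d\ge2$, any displacement of a radially decreasing kernel makes this interval non-empty. Inside the interval, the density on an arbitrarily large study region depends on how its edge is treated.

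## 1 Introduction

The growth-interaction process of Renshaw and Särkkä [15, 16] describes a forest stand as a marked point pattern in which trees arrive, grow, compete and die. Cronie [5] replaced its growth equations by diffusions, which gives the stochastic growth-interaction (SGI) process, and studied likelihood inference when the interaction is switched off. He proposed to continue with logistic growth, spatial interaction and competitive death, and suggested a torus to reduce edge effects.

The asymptotic theory in [5] rests on stationarity, and a long observation period and a large window are regarded there as similar ways of gathering data. Without interaction this is harmless, since the process forgets its past once the initial trees have died. With interaction, each generation shapes the next. We therefore need to know whether the full process has one equilibrium, and whether a large plot approximates it. Ecologically, the question is whether competition within one species, under constant recruitment, can maintain two different forests for ever.

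We answer these questions for an interaction with two components. *Crowding* lowers the size that a tree can attain, and *shading* harms a tree that has a much larger close neighbour. In a dense stand no tree becomes large enough to shade out the seedlings, so the stand stays dense. In a sparse stand the trees become large and the seedlings die, so the stand stays sparse.

Such local feedback does not settle the matter, because large patches of the other state keep appearing by chance. Durrett and Levin [9] (see also [8, Case 2]) predict that when the mean-field equation of a spatial model is bistable, the direction in which fronts move selects one winner. Durrett and Neuhauser [10] proved results of this kind under fast stirring. On the other hand, Toom [18] proved that a monotone cellular automaton which erodes finite islands is stable under noise. This allows two phases on an open set of parameters [2]; see [4, 12, 17] for other proofs and extensions, and [13] for recent examples, including references on asymmetric majority rules. The SGI-process is neither monotone nor a lattice system, and we know of no earlier criterion for its ergodicity under strong interaction.

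In the regime of strong short-range shading, dense recruitment and fast growth, we locate the boundary between these two kinds of behaviour. It is given by Tukey's halfspace depth [19]. We prove non-uniqueness on one side of the boundary, and uniqueness with convergence from every admissible initial state on the other. The proof uses Toom's linear forms [17, 18], a multiscale treatment of rare faults in the manner of [4, 11], disagreement percolation [3] and coupling from the past [14]. The versions that we need are proved here.

Section 2 defines the process, and Section 3 introduces the two numbers that govern it. The main results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2 The SGI-process

### 2.1 Arrivals, deaths and growth

We choose units in which the mean natural lifetime and the carrying capacity equal one. Recruits arrive at the points $(X_i,B_i)$ of a Poisson process on $\mathbb R^d\times\mathbb R$ with intensity $\alpha$. Each receives, independently, a lifetime $L_i\sim Exp(1)$, a Brownian motion $W_i$ indexed by its age, and an initial size. With probability $p$ the recruit is *large*, with size $m_1$. Otherwise it is *small*, with size $m_0$. We call these random elements the *input*.

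Tree $i$ is *present* during $[B_i,B_i+L_i)$. Its size $M_i$ is zero at other times, and while it is present

$$
dM_i=\lambda\big[M_i(1-M_i)-(M_i\wedge1)(cU_i+\gamma O_i)\big]dt+\sigma\sqrt{M_i}\,dW_i. \tag{2.1}
$$

The tree is *alive* if $M_i>0$. Zero is absorbing, and reaching it is competitive death.

### 2.2 The interaction

The crowding and the shading of tree $i$ are

$$
U_i=\frac1\alpha\sum_{j\ne i}J(X_j-X_i)\,w(M_j),\qquad
O_i=\sum_{j\ne i}\Big(1-\frac{|X_j-X_i|}{r}\Big)_+\big((M_j-M_i-\delta)_+\wedge1\big).
$$

Here $J$ is a continuous probability density with compact support. The function $w$ is Lipschitz and non-decreasing. It equals $0$ on a neighbourhood of $[0,m_0]$ and $1$ on a neighbourhood of $[1-\delta,\infty)$. All parameters are positive, $p<1$, $r\le1$, and

$$
c<\delta<1,\qquad m_0<1-\delta<m_1\le1-c. \tag{2.2}
$$

Thus the drift is logistic growth minus a sum of pair terms $h(M_i,M_j,X_j-X_i)$. The function $h$ is bounded, non-negative, Lipschitz in the sizes and non-decreasing in the size of the competitor. Its range is at most some $R_0\ge1$, and trees within distance $R_0$ are called *neighbours*.

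A state, that is, a configuration of living trees with their sizes, is *admissible* if the number of trees in the unit cube at $x$ is $O(\log(2+|x|))$. Initial trees receive independent $Exp(1)$ remaining lifetimes and Brownian motions.

**Proposition 2.1.** *From each admissible state, (2.1) has a pathwise unique strong solution. It is the limit of the systems on bounded regions, and it defines a Markov process on the admissible states. For two solutions with the same input, the following holds almost surely for all finite sets $I$ of trees and all rational $s<t$. If the solutions agree on $I$ at time $s$, and on all other neighbours of $I$ during $[s,t]$, then they agree on $I$ during $[s,t]$.*

Stationary laws are always laws on admissible states. *Convergence* means convergence in total variation on every bounded region. The process is *ergodic* if it converges to the same stationary law from every admissible state.

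## 3 The threshold and the depth

### 3.1 The threshold

This subsection is heuristic and only motivates the definitions. Under crowding $u$, an unshaded tree settles near the size $1-cu$. It then overtops a small recruit by more than $\delta$ exactly when $u<u_c$, where

$$
u_c=\frac{1-\delta-m_0}{c}.\qquad\text{We put}\qquad \theta=\frac{u_c-p}{1-p}.
$$

By (2.2), large recruits escape shading. This suggests the equation

$$
\partial_tu(x,t)=-u(x,t)+\int J(y)\big[p+(1-p)\mathbf 1\{u(x+y,t)>u_c\}\big]dy,
$$

which is of the type studied by Amari [1]. For every $\theta\in(0,1)$, both $u\equiv p$ and $u\equiv1$ are stable solutions. For example, if $c=0.4$, $\delta=0.6$, $m_1=0.5$ and $p=0.2$, then $\theta$ runs through $(0,1)$ as $m_0$ runs through $(0,0.32)$.

Accordingly, the *dense stand* is a Poisson process of intensity $\alpha$ with all sizes equal to $1-c$. The *sparse stand* is a Poisson process of intensity $p\alpha$ with all sizes equal to $1-cp$.

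### 3.2 The depth

Let $X$ have density $J$ and let $L\sim Exp(1)$ be independent of $X$. Think of them as the relative position and the age of a competitor. Put $V=X/L$ and

$$
D=\sup_{v\in\mathbb R^d}\ \inf_{|n|=1}\ \mathbb P\big(n\cdot(V-v)\ge0\big).
$$

This is the maximal Tukey depth of the law of $V$. Since $V$ has a density, $D\le1/2$. It is classical that $D\ge1/(d+1)$; see [7].

**Proposition 3.1.** *If $d=1$ or $J$ is even, then $D=1/2$. If $d\ge2$ and $J(x)=J_0(|x-\zeta|)$, where $J_0$ is non-increasing and $\zeta\neq0$, then $D<1/2$.*

A displaced kernel may represent, for instance, competition for water on a slope.

## 4 Long-run behaviour

Fix $d,J,w,c,\delta,m_0,m_1,p,\sigma$ such that $0<\theta<1$ and $\theta\notin\{D,1-D\}$, and fix $0<\varepsilon_0<(1-p)/2$. A statement holds *in the dense, fast regime* if there are positive thresholds, depending on these data, such that it holds whenever

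$$
r\le r_0,\qquad\gamma\ge\gamma_0,\qquad\alpha\ge\alpha_0(r),\qquad\lambda\ge\lambda_0(r,\alpha). \tag{4.1}
$$

All parameters remain fixed as time tends to infinity. By *intensity* we mean the expected number of living trees per unit volume.

**Theorem 4.1 (Phase diagram).** *In the dense, fast regime the following hold.*

*(a) If $\theta<1-D$, the process started from the dense stand converges to a stationary law $\nu_+$ of intensity at least $(1-\varepsilon_0)\alpha$.*

*(b) If $\theta>D$, the process started from the sparse stand converges to a stationary law $\nu_-$ whose intensity is within $\varepsilon_0\alpha$ of $p\alpha$.*

*(c) If $\theta<D$, the process converges to $\nu_+$ from every admissible state. If $\theta>1-D$, it converges to $\nu_-$ from every admissible state.*

*The laws $\nu_\pm$ are translation invariant and spatially mixing. The limits in (a) and (b) are unchanged if finitely many initial trees are added, removed or resized. In particular, the process is ergodic if and only if $\theta\notin(D,1-D)$.*

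**Corollary 4.1.** *Let $d\ge2$ and $J(x)=J_0(|x-\zeta|)$, with $J_0$ non-increasing. For every $\zeta\ne0$ there are a function $w$ and a non-empty open set of parameters $(c,\delta,m_0,m_1,p,\sigma,r,\gamma,\alpha,\lambda)$ on which the process has two distinct translation invariant stationary laws. For $\zeta=0$ and each $\theta\in(0,1)\setminus\{1/2\}$, it is ergodic in the dense, fast regime.*

We next consider the study region $[0,S)^d$, where $S$ is an integer.

**Theorem 4.2 (Edge effects).** *Let $D<\theta<1-D$ and start from the dense stand. In the dense, fast regime there is a constant $C$ such that the following hold for all large $S$.*

*(a) If there are no trees outside the study region, the intensity is at most $(p+\varepsilon_0)\alpha$ at all times $t\ge CS\log^2S$.*

*(b) If the region is made into a torus, the intensity is at least $(1-\varepsilon_0)\alpha$ at all times $t\le\exp(S^{1/(5\log\log S)})$. On $\mathbb R^d$ this lower bound holds at all times.*

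## 5 Discussion

For even kernels, Theorem 4.1 confirms the prediction of [8, 9] in our regime: one state wins on each side of $\theta=1/2$. Any displacement of a radially decreasing kernel in the plane replaces this point by an interval. Within that interval, no finite clearing converts the infinite dense stand, and no finite planting converts the sparse one.

There are consequences for inference. Inside the interval, a stationarity assumption does not determine the law of the data, since the phase must also be specified. With a free boundary, the limits of large time and large window do not commute, by Proposition 2.1 and Theorem 4.2. Edge corrections for growth-interaction models were developed in [6]. Theorem 4.2 shows that, over long periods, the treatment of the edge can change the density of the whole plot.

The results have several limits. They concern logistic growth and the interaction of Section 2.2, and not the linear drift used in the pilot study [5]. The thresholds in (4.1) are far from realistic values. The boundary cases $\theta\in\{D,1-D\}$ are not treated, so we do not decide whether an exactly isotropic model has two phases at a finely tuned parameter. Nor do we exclude further stationary laws inside the interval.

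## A Appendix: Proofs

### A.1 Proof of Proposition 2.1

Fix a time horizon and condition on everything except the Brownian motions. By Borel–Cantelli, the trees present before the horizon satisfy a logarithmic bound as in the definition of admissibility.

Let $M,M'$ be solutions with the same input, possibly for different families of trees, where missing trees have size zero. For a tree in both families, let $n_i$ be one plus its number of neighbours. Put $e_j(t)=\mathbb E|M_j(t)-M_j'(t)|$. The square root is Hölder continuous of order $1/2$, so $M_i-M'_i$ has no local time at zero, by the argument of Yamada and Watanabe [20]. The derivative of $y(1-y)$ is at most $1$, and $h$ is bounded and Lipschitz. Tanaka's formula therefore gives

$$
e_i(t)\le Cn_i,\qquad e_i(t)\le Cn_i\int_0^t\max_{|X_j-X_i|\le R_0}e_j(s)\,ds. \tag{A.1}
$$

Finite systems have non-exploding weak solutions, and (A.1) gives pathwise uniqueness. Hence they have strong solutions.

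If both families contain all trees within distance $nR_0$ of $X_i$, iterating (A.1) gives $e_i(t)\le(C\log n)^{n+1}/n!$. This proves uniqueness for the infinite system and convergence of the finite ones. Each $M_i$ is dominated by the diffusion without competition, which has all moments, so the limit solves (2.1). The Markov property follows from uniqueness and the lack of memory of the lifetimes.

For the last assertion, apply the second inequality in (A.1) to the trees of $I$ from time $s$, stopped when a neighbour outside $I$ first differs. There are only countably many choices of $(I,s,t)$. ∎

### A.2 Proof of Proposition 3.1

If $d=1$, take $v$ to be a median of $V$. If $J$ is even, take $v=0$.

Now let $J$ be a displaced radial kernel and suppose that $D=1/2$. The depth is upper semicontinuous and vanishes at infinity, so it attains its maximum at some $v$. Every hyperplane through $v$ then bisects the law of $V$.

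The density $f$ of $n\cdot(X-\zeta)$ does not depend on the unit vector $n$. It is even, continuous and non-increasing on $[0,\infty)$. With $F(x)=\int_0^xf$, the bisection property reads

$$
\mathbb E\,F(n\cdot\zeta-L\,n\cdot v)=0\qquad\text{for all }|n|=1.
$$

Taking $n\perp\zeta$ shows that $v=\beta\zeta$ for some $\beta$. Since $d\geq2$, we get $\mathbb EF(a(1-\beta L))=0$ for all $0<a\le|\zeta|$. Dividing by $a$ and letting $a\to0$ gives $\beta=1$. Hence

$$
\int_0^\infty f(at)\Psi(t)\,dt=0,\qquad\text{where }\Psi(t)=\mathbb P(L<1-t)-\mathbb P(L>1+t).
$$

We have $\int_0^\infty\Psi=\mathbb E(1-L)=0$. Also, $\Psi(t)=1-2e^{-1}\cosh t$ on $[0,1]$, and $\Psi<0$ on $[1,\infty)$. So $\Psi$ changes sign exactly once, from positive to negative, at some $t_0$. The function $(f(at)-f(at_0))\Psi(t)$ is therefore non-negative with integral zero. This makes $f$ constant on $(0,\infty)$, which is impossible. ∎

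### A.3 Cells and faults

We treat the dense phase ($+$) and the sparse phase ($-$) together. Put $\theta_+=\theta$ and $\theta_-=1-\theta$, and fix a sign with $\theta_\pm<1-D$. Call it *dominant* if $\theta_\pm<D$. Choose $q\in(\theta_\pm,1-D)$, with $q<D$ in the dominant case. Choose $\varepsilon>0$ such that

$$
4\varepsilon<\min\{m_0,\ m_1-(1-\delta)\},\qquad w(m_0+\varepsilon)=0,\qquad 5\varepsilon<c(1-p)(q-\theta_\pm). \tag{A.2}
$$

Put $\gamma_0=2/\varepsilon$ and $u_*=u_c\pm4\varepsilon/c$. Then $p<u_*<1$ and $1-cu_*=m_0+\delta\mp4\varepsilon$. Let

$$
\Delta=1/\lceil2\sqrt d/r\rceil,\qquad R=R_0/\Delta,\qquad\tau=\alpha^{1/4},\qquad\rho=\lceil5\tau/\Delta\rceil.
$$

We take, in this order, $r$ small, $\alpha$ large, a time $\eta<\Delta$ small, and $\lambda$ large.

A point $z\in\mathbb Z^{d+1}$ is identified with the space-time *cell* $\Delta(z+[0,1)^{d+1})$. Its last coordinate $t(z)$ is its *row*, and the other coordinates give its *column*. Distances between cells are measured in the maximum norm $\|\cdot\|$ of $\mathbb Z^{d+1}$. For $\xi\in\mathbb Z^d$ and $3\le k\le\Delta^{-2}$, put

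$$
\pi(\xi,k)=\Delta^{d+1}J(\Delta\xi)e^{-k\Delta}.
$$

**Lemma A.1.** *There are $\kappa\in(0,1)$ and a family $\Lambda$ of linear forms on $\mathbb R^{d+1}$, with $|\ell(z)|\le\|z\|$, such that a finite non-empty subfamily sums to zero and, for all small $\Delta$,*

$$
\sum_{(\xi,k):\ \ell(\xi,-k)\ge\kappa k}\pi(\xi,k)\ge q\qquad\text{for all }\ell\in\Lambda. \tag{A.3}
$$

*In the dominant case one can take $\Lambda=\{n\cdot y:|n|=1\}$, where $y(x,t)$ is a positive multiple of $x+tv$ for some $v\in\mathbb R^d$.*

*Proof.* We first arrange that

$$
\inf_{\ell\in\Lambda}\mathbb P\big(\ell(X,-L)\ge2\kappa L\big)>q. \tag{A.4}
$$

Since $q<1-D$, every point lies outside some closed half-space of $V$-probability greater than $q$. Some $2d$ such half-spaces have bounded intersection. By compactness, finitely many of them, say $\{v:n_k\cdot v\ge c_k\}$, have empty intersection. By Farkas' lemma, after discarding some and rescaling the others, $\sum n_k=0$ and the mean $\bar c$ of the $c_k$ is positive. The forms $\ell_k(x,t)=n_k\cdot x+(c_k-\bar c)t$ sum to zero, and $\ell_k(X,-L)\ge\bar cL$ whenever $n_k\cdot V\ge c_k$.

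In the dominant case, take $v$ of depth greater than $q$. By continuity and compactness, $\inf_n\mathbb P(n\cdot(V-v)\ge s)>q$ for some $s>0$. The forms for $n$ and $-n$ sum to zero. In both cases a common rescaling gives the norm bound and (A.4).

The step function equal to $\Delta^{-d-1}\pi(\xi,k)$ on the cell $(\xi,k)$ converges in $L^1$ to the density of $(X,L)$. If a point $(x,l)$ of this cell has $\ell(x,-l)\ge2\kappa l$ and $l\ge\Delta/\kappa$, then $\ell(\xi,-k)\ge\kappa k$. So (A.4) implies (A.3). ∎

Call tree $i$ *regular* if

$$
\sigma|W_i(t)-W_i(s)|\le\lambda^{-1/4}+\lambda^{1/2}(t-s)\qquad\text{for }0\le s<t\le\tau,
$$

and the solution of $dY=-\lambda Y\,dt+\sigma\sqrt Y\,dW_i$, $Y(0)=m_0$, has $Y(\eta)=0$. The first condition holds if the $2/5$-Hölder constant of $\sigma W_i$ on $[0,\tau]$ is at most $\lambda^{1/20}$. The second has probability $\exp\{-2\lambda m_0/(\sigma^2(e^{\lambda\eta}-1))\}$. So a tree is regular with probability tending to one as $\lambda\to\infty$.

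Let $N_z(k)$ be the number of recruits arriving in $z$ with lifetime greater than $k\Delta$, and let $N'_z(k)$ count the large ones among them. Their means are $\alpha\Delta^{d+1}e^{-k\Delta}$ and $p$ times this. The cell $z$ is a *fault* if one of the following occurs.

* **(F1)** For some $0\le k\le\rho$, one of $N_z(k)$ and $N'_z(k)$ differs from its mean by more than $\alpha^{2/3}$. For the sign $+$ we ignore an excess of $N'_z(k)$. For the sign $-$ we ignore a deficit of $N_z(k)$.
* **(F2)** An input tree with lifetime greater than $\tau$ is present in $z$.
* **(F3)** A recruit of $z$ arrives within time $\eta$ of a neighbouring recruit.
* **(F4)** An input tree with lifetime at most $\tau$ is present in $z$ and is not regular.

Faults depend only on the input. A cell is *sound* if there is no fault within distance $\rho$.

**Lemma A.2.** *If the cells of a finite set $A$ are more than $\rho$ apart, then all of them are faults with probability at most $(4e^{-\tau/8})^{|A|}$.*

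*Proof.* Each of (F1), (F3) and (F4) has probability at most $e^{-\tau}$. For (F1) this follows from the Poisson tail bound $2\exp(-\alpha^{1/3}/3)$ for each count. For (F3) and (F4) it follows from the choices of $\eta$ and $\lambda$. For different cells of $A$ these events depend on disjoint parts of the input, so they are independent.

For (F2), let $\Sigma$ count the pairs formed by a cell of $A$ and a tree of lifetime greater than $\tau$ present in it. A tree of lifetime $l>\tau$ contributes at most $2l/\tau$. The exponential formula for Poisson processes gives, for large $\alpha$,

$$
\mathbb Ee^{\tau\Sigma/4}\le\exp\Big(|A|\,\alpha\int_\tau^\infty(l+1)e^{-l/2}dl\Big)\le e^{|A|}.
$$

So (F2) holds throughout $A$ with probability at most $e^{(1-\tau/4)|A|}$. Now sum over the $2^{|A|}$ ways of splitting $A$ into cells with (F2) and other faults, and bound each term using the larger part. ∎

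### A.4 Growth near sound cells

We realise the stand of the chosen sign at a starting time $s$ by means of the input. For $+$, every recruit born before $s$ has size $1-c$ while it is present, up to time $s$. For $-$, the large ones have size $1-cp$ and the small ones size $0$. Any other initial state is obtained by adding, removing or resizing trees. We call the trees concerned *exceptional*.

A tree is *established* if, while present, it is alive, has $O_i=0$, and has size at least $1-\delta+\varepsilon$ from age $\eta$ on. It is *suppressed* if $w(M_i)=0$ at all times and $M_i=0$ from age $\eta$ on. For the sign $+$, a cell is *good* if all its recruits are established. For the sign $-$, it is good if all its small recruits are suppressed. Other cells are *bad*.

**Lemma A.3.** *Let $z$ be sound, with no exceptional tree present within distance $\rho$. Then its large recruits are established and have size at least $1-\delta+\varepsilon$ from birth. Moreover, $z$ is good if it ends before the starting time, or if*

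$$
\pi_z:=\sum_{\xi,k}\pi(\xi,k)\mathbf 1\{z+(\xi,-k)\text{ is good}\}\ge q.
$$

*Proof.* All trees considered below are present within distance $\rho$ of $z$. Hence they are regular and have lifetime at most $\tau$.

*Step 1: bands.* Put $g_i=1-M_i-(cU_i+\gamma O_i)/(M_i\vee1)$. While $Z=\sqrt{M_i}$ is positive,

$$
dZ=\Big(\frac{\lambda}{2}g_iZ-\frac{\sigma^2}{8Z}\Big)dt+\frac\sigma2\,dW_i. \tag{A.5}
$$

Let $[a,b]\subset[\varepsilon,2]$ have length at least $\varepsilon/2$. Suppose that, during some period, $g_i\ge\varepsilon/2$ whenever $M_i\in[a,b]$. While $M_i$ stays in this band, regularity gives

$$
Z(t')-Z(t)\ge c'\lambda(t'-t)-\lambda^{-1/4}
$$

for large $\lambda$, with $c'=c'(\varepsilon)>0$. So $M_i$ can neither pass from $b$ to $a$ nor stay in the band for a time $\eta$. If instead $g_i\le-\varepsilon/2$ in the band, it can neither pass from $a$ to $b$ nor stay there for a time $\eta$. We use these facts repeatedly.

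*Step 2: large trees are safe.* Since $g_i\le1-M_i$, all sizes stay below $1+\varepsilon$. Hence trees of size at least $1-\delta+\varepsilon$ are unshaded.

By (F1), (F2) and the uniform continuity of $J$, we have $U_i\le1+\varepsilon$. Indeed, the mean counts give a Riemann sum for $\iint J(x)e^{-l}\,dx\,dl=1$, and the count errors contribute at most $C(\Delta)\tau\alpha^{-1/3}$.

By (A.2), an unshaded tree of size at most $1-\delta+2\varepsilon$ therefore has $g_i\ge\delta-c-3\varepsilon>\varepsilon$. So a tree that once has size at least $1-\delta+2\varepsilon$ stays above $1-\delta+\varepsilon$ while present. This proves the assertions about large recruits and about cells before the starting time.

*Step 3: crowding.* Suppose that $\pi_z\ge q$. Consider a tree within distance $r$ of the column of $z$, at a time in one of the rows $t(z)-1$, $t(z)$, $t(z)+1$. The recruits of $z'=z+(\xi,-k)$ then have ages between $(k-2)\Delta$ and $(k+2)\Delta$. So the number of them that are present lies between $N_{z'}(k+2)$ and $N_{z'}(k-2)$, and likewise for the large ones. Rows with $k<3$ or $k>\Delta^{-2}$ contribute negligibly.

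For $+$, all recruits of good cells and all large recruits have $w=1$. For $-$, the small recruits of good cells have $w=0$. The Riemann sum estimate and (A.2) give

$$
U_i\ge p+(1-p)q-\varepsilon\ge u_*\quad(+),\qquad U_i\le1-(1-p)q+\varepsilon\le u_*\quad(-).
$$

*Step 4: the sign $+$.* Each tree of Step 3 has $g_i\le-\varepsilon/2$ at sizes above $1-cu_*+\varepsilon/2$. During the last two of the three rows, it has either been subject to this bound for a time $\eta$, or has been subject to it ever since it started from a size at most $1-c$. So its size is at most $1-cu_*+\varepsilon=m_0+\delta-3\varepsilon$.

Until age $\eta$, a small recruit of $z$ is therefore unshaded whenever its size is at least $m_0-\varepsilon$. By Steps 1 and 2, it stays above $m_0-\varepsilon$ and reaches $1-\delta+2\varepsilon$ by age $\eta$, unless its lifetime ends first. Hence it is established.

*Step 5: the sign $-$.* By (F1), the cell three rows below $z$ has a large recruit with lifetime greater than $5\Delta$. It is unshaded, and by Step 3 it has $g_i\ge\varepsilon/2$ at sizes below $1-cu_*-\varepsilon/2$. Throughout the rows $t(z)$ and $t(z)+1$, its size is thus at least $1-cu_*-\varepsilon=m_0+\delta+3\varepsilon$. This is also true if it starts during the three rows from the size $1-cp$.

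This tree is within distance $r/2$ of each small recruit of $z$. Until age $\eta$, such a recruit therefore has $O_i\ge\varepsilon$, and so $g_i\le-1$, whenever its size is at most $m_0+\varepsilon$. By Step 1 it does not exceed this size. The noise in (A.5) is additive, so comparison of ordinary differential equations gives $M_i\le Y$. As $Y(\eta)=0$, the recruit is suppressed. ∎

**Lemma A.4.** *Consider two solutions with the same input. Suppose that all cells within distance $\rho$ of $z$ lie after both starting times, satisfy the hypothesis of Lemma A.3, and are good for both solutions. Then the solutions agree in $z$.*

*Proof.* By (A.5), the path of a tree up to any age is determined by its initial size, its Brownian motion and the coefficients of its own equation.

For $+$, no tree concerned is shaded. While a tree is younger than $\eta$, all neighbours present are older than $\eta$, by (F3), and so have $w=1$. Its path up to age $\eta$ is therefore the same in both solutions. It follows that all values $w(M_j)$ agree, then all $U_i$, and then all sizes.

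For $-$, we have $w=1$ for large recruits and $w=0$ for small ones. So the $U_i$ agree, and so do the paths of the large recruits, which are unshaded. By (F3), the only living neighbours of a living small recruit are large. Hence its path agrees too.

These arguments use only trees born within distance $2R_0$ and time $3\tau+2\Delta$ of $z$. ∎

### A.5 A multiscale argument

For one solution, let $\mathcal B_0$ be the set of bad cells, omitting those more than $\rho$ rows before the starting row. For two solutions, take the union of their sets. Put $T_0=\rho$, and let $\mathcal F_0$ be the set of cells within distance $(R+1)T_0$ of a fault. Define

$$
a=40R,\qquad E=2a/\kappa+a+4,\qquad T_{n+1}=Q(n+1)^2T_n.
$$

Here $Q$ is large in terms of $R$, $\kappa$ and $\Lambda$. In particular, it does not depend on $\alpha$.

The *duration* of a pair $(z,z')$ is $u=t(z)-t(z')$. A *$0$-step* is a pair of points of $\mathcal B_0$ with $u\in[T_0,2T_0]$ and $\|z-z'\|\le Ru$. Recursively:

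* $\mathcal B_{n+1}$ consists of the points of $\mathcal B_n$ that start a path of $n$-steps of total duration at least $ET_n$.
* An *$(n+1)$-step* is a pair of points of $\mathcal B_{n+1}$, of duration in $[T_{n+1},2T_{n+1}]$, joined by a path of $n$-steps.
* $z\in\mathcal F_{n+1}$ if, within distance $4RT_{n+1}$ of $z$, there are two points of $\mathcal F_n$ more than $aT_n$ apart.

Every step satisfies $\|z-z'\|\le Ru$. Whether $z\in\mathcal F_n$ depends only on $\mathcal F_0$ within distance $8RT_n$ of $z$. A *chain* is a sequence of cells with consecutive distances at most $2RT_0$. Consider the following property, with $\kappa_0=\kappa$.

**(H$_n$)** For each $z\in\mathcal B_n\setminus\mathcal F_n$ and $\ell\in\Lambda$, there is an $n$-step $(z,z')$ with $\ell(z'-z)\ge\kappa_nu$.

We call such a step *$\ell$-directed*. Property (H$_0$) holds at every cell with no exceptional tree present within distance $(R+1)T_0$. Indeed, by Lemma A.3 and (A.3), a sound bad cell $z$ has a bad predecessor $z+(\xi,-k)$ with $\pi(\xi,k)>0$ and $\ell(\xi,-k)\ge\kappa k$. Here $\|(\xi,-k)\|\le Rk$ and $k\le\rho$. Repeat this until the total duration reaches $T_0$.

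**Lemma A.5.** *Let $\mathcal B_0,\mathcal F_0$ be any sets satisfying (H$_0$). Then for every $n$:*

*(a) (H$_n$) holds with $\kappa_n\ge\kappa/2$.*

*(b) A point of $\mathcal B_n$ farther than $RET_n$ from $\mathcal F_n$ belongs to $\mathcal B_{n+1}$.*

*(c) A chain in $\mathcal B_0\cup\mathcal F_0$ of diameter at least $T_n$ meets $\mathcal B_n\cup\mathcal F_n$. If it lies in $\mathcal F_0$, it meets $\mathcal F_n$.*

*Proof.* (a) Assume (H$_n$), and let $z\in\mathcal B_{n+1}\setminus\mathcal F_{n+1}$. The set $\Gamma$ of points of $\mathcal F_n$ within distance $4RT_{n+1}$ of $z$ has diameter at most $aT_n$. We construct a path of $n$-steps from $z$, of duration at least $2T_{n+1}$, that is $\ell$-directed except on one stretch of duration at most $ET_n$. All paths used have duration at most $4T_{n+1}$, so only $\Gamma$ can obstruct a directed step. If $\Gamma$ is empty, we simply follow $\ell$-directed steps.

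Otherwise let $t_-\le t_+$ be the extreme rows of $\Gamma$. Call $z_0\in\mathcal B_n$ *high* if $t(z_0)>t_++2aT_n/\kappa$. We claim that some path from a high point passes below row $t_-$. Take $\ell_1,\dots,\ell_m\in\Lambda$ with sum zero. If the claim fails, then for each $k$ the $\ell_k$-directed path from $z_0$ stops at some $z_k\in\Gamma$. Then

$$
maT_n<\sum_k\ell_k(z_k-z_0)=\sum_k\ell_k(z_k-z_1)\le maT_n,
$$

a contradiction.

If $z$ is high, follow $\ell$-directed steps to the last high point, and use the claim to reach a first point below row $t_-$. If $z$ is not high and $t(z)\ge t_-$, reach such a point along the path in the definition of $\mathcal B_{n+1}$. In either case the crossing has duration at most $ET_n$. Below row $t_-$, follow $\ell$-directed steps. Stop the construction when the total duration reaches $2T_{n+1}$.

Let $z'$ be the first point of the path at duration $u\ge T_{n+1}$. The rest of the path shows that $z'\in\mathcal B_{n+1}$. Moreover, $\ell(z'-z)\ge\kappa_nu-(R+1)ET_n$. So we may take

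$$
\kappa_{n+1}=\kappa_n-\frac{(R+1)E}{Q(n+1)^2}.
$$

For large $Q$ these losses sum to at most $\kappa/2$.

(b) Follow directed steps until the duration reaches $ET_n$.

(c) The case $n=0$ is trivial. Take a chain of diameter at least $T_{n+1}$ that avoids $\mathcal F_{n+1}$, and shorten it so that its diameter lies in $[T_{n+1},2T_{n+1}]$. Its points within distance $RET_n$ of $\mathcal F_n$ form a set of diameter at most $(a+2RE)T_n$. For large $Q$, some subchain of diameter at least $T_n$ avoids this set. By induction the subchain meets $\mathcal B_n$, and by (b) it meets $\mathcal B_{n+1}$. The last assertion is the case $\mathcal B_0=\emptyset$. ∎

Call $z$ *$N$-clear* if, for every $n\ge N$, no point of $\mathcal F_n$ lies within distance $T_{n+2}$ of $z$.

If $z\in\mathcal F_n$, then by induction there are $2^n$ faults within distance $8RT_n$ of $z$, pairwise more than $\rho$ apart. The number $K_n$ of possible such sets satisfies $K_0\le(CT_0)^{d+1}$ and $K_{n+1}\le(CT_{n+1})^{2(d+1)}K_n^2$. As $\sum_n2^{-n}\log T_n\le C\log\rho$, we get $K_n\le\rho^{C2^n}$, with $C$ independent of $\alpha$. Lemma A.2 now gives, for large $\alpha$,

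$$
\mathbb P(z\text{ is not }N\text{-clear})\le\sum_{n\ge N}\big(\rho^Ce^{-\tau/8}\big)^{2^n}\le e^{-2^N\tau/10}. \tag{A.6}
$$

This remains true if the constant $4$ in Lemma A.2 is replaced by any constant depending only on $d$.

Call $z$ *$0$-shielded* if $\mathcal B_0\cup\mathcal F_0$ has no point within distance $3T_0$ of $z$. For $N\ge1$, call it *$N$-shielded* if no chain in $\mathcal B_0\cup\mathcal F_0$ of diameter at least $T_N$ starts within distance $T_0$ of $z$.

**Lemma A.6.** *An $N$-clear cell $z$ is $N$-shielded in each of the following cases.*

*(i) The rows of $\mathcal B_0$ are bounded below, and (H$_0$) holds everywhere.*

*(ii) The rows of $\mathcal B_0$ are bounded below. For some $N'\ge N$, the origin is $N'$-clear, (H$_0$) holds at all cells of norm greater than $4RT_{N'}$, and $\|z\|>(12R+RE+3)T_{N'}$.*

*(iii) The sign is dominant, $t(z)\ge T_{N+1}$ and $|y(z)|\le\kappa t(z)/8$. The origin is $N$-clear, and (H$_0$) holds in $\Omega=\{z':t(z')\ge0,\ \|z'\|\le Qt(z)\}$. Every point of $\mathcal B_0$ of norm at most $T_{N+1}$ belongs to $\mathcal F_0$.*

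*Proof.* Add to $\mathcal F_0$ the cells where (H$_0$) is not assumed, and let $\mathcal F_n'$ be the resulting sets. The sets $\mathcal B_n$ do not change, and Lemma A.5 applies. By its part (c), it suffices to show that $\mathcal B_N\cup\mathcal F'_N$ has no point within distance $3T_N$ of $z$.

(i) Since $z$ is $N$-clear, such a point is not in $\mathcal F_N$. By Lemma A.5(b), it then lies in every $\mathcal B_n$. It therefore starts paths in $\mathcal B_0$ of arbitrarily long duration, which is impossible.

(ii) For $n\le N'$, the points of $\mathcal F'_n\setminus\mathcal F_n$ have norm at most $12RT_{N'}$. Two such points are less than $aT_{N'}$ apart, and $\mathcal F_{N'}$ has no point of norm at most $T_{N'+2}$. Hence $\mathcal F'_n=\mathcal F_n$ for all $n>N'$. The added points at lower levels are too far from $z$ to affect the argument in (i).

(iii) Put $H=32R^2/\kappa^2+RE+9R$, and let $\mathcal K$ be the cone $\{|y|\le\kappa t/4\}$. On $\mathcal K$ the norm is at most a constant times $t$. The sets $\mathcal F'_n$ and $\mathcal F_n$ agree at distance more than $8RT_n$ from the complement of $\Omega$. For large $Q$, this covers every use of them below. In particular, $\mathcal F'_N$ has no point within distance $3T_N$ of $z$.

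Suppose that $z_0\in\mathcal B_N$ is within distance $3T_N$ of $z$. Then $z_0\in\mathcal K$. Let $n\geq N$ satisfy $HT_n\le t(z_0)<HT_{n+1}$. By Lemma A.5(b), $z_0\in\mathcal B_n$. As $\|z_0\|\le T_{n+2}$ and the origin is $N$-clear, $z_0\notin\mathcal F_n$.

Take an $n$-step $(z_0,z_1)$ directed along the unit vector $-y(z_0)/|y(z_0)|$, or along any unit vector if $y(z_0)=0$. If $|y(z_0)|\le\kappa t(z_0)/8$, then $z_1\in\mathcal K$, because the step has length at most $2RT_n$. Otherwise

$$
|y(z_1)|^2\le|y(z_0)|^2-\kappa u|y(z_0)|+R^2u^2,
$$

and the choice of $H$ gives $|y(z_1)|\le|y(z_0)|-\kappa u/4$. Again $z_1\in\mathcal K$.

The sets $\mathcal B_n$ decrease in $n$, so we can repeat this until the row falls below $HT_N$. The last step is an $N$-step. It consists of a chain in $\mathcal B_0$, of diameter at least $T_N$, whose points have norm at most $T_{N+1}$. By assumption this chain lies in $\mathcal F_0$, so it meets $\mathcal F_N$. This contradicts the $N$-clearness of the origin. ∎

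### A.6 Proofs of Theorem 4.1 and Corollary 4.1

*Agreement.* Consider two solutions with the same input, and let $N\ge1$. Suppose that $z$ is $N$-shielded. Suppose also that the cells within distance $3T_N$ of $z$ lie after both starting times and contain no exceptional tree. We claim that the solutions agree in $z$.

Say that a cell *disagrees* if some tree in its column has different sizes in the two solutions at some time in its closed row. Join disagreeing cells at distance at most $\rho$. Suppose that $z$ disagrees.

If its component has diameter at least $T_N+2\rho$, follow it from $z$ until this diameter is first reached. By Lemma A.4, every cell on the way is within distance $\rho$ of $\mathcal B_0\cup\mathcal F_0$. As $3\rho\le2RT_0$, this gives a chain that contradicts shielding.

So the component is finite and lies after the starting times. Let $I$ be the set of trees present in its cells in its lowest row. The solutions agree on $I$ at the start of this row, and on all other neighbours of $I$ throughout the row. By Proposition 2.1 they agree on $I$ throughout the row. This contradiction proves the claim.

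*Stationary laws.* Start from the stand of the chosen sign at the times $-s$ and $-s'$. By Lemma A.6(i) and (A.6), the two solutions differ in a given cell with probability at most $e^{-2^N\tau/10}$, once $s$ and $s'$ are large. Since $N$ is arbitrary, there is a limit process, which on each bounded space-time set coincides with these solutions with probability tending to one.

The limit is adapted, solves (2.1), and is a function of the input that commutes with space-time shifts. Its law $\nu_\pm$ at time zero is therefore stationary and translation invariant. It is mixing because it is a factor of an independently marked Poisson process. A shift in time gives the convergence in (a) and (b).

*Intensities.* If $z$ is $0$-shielded, the trees present in $z$ come from sound good cells. For $+$, they are all alive. For $-$, the living ones are the large recruits and possibly some small recruits younger than $\eta$. The number of trees present in a column at a given time is Poisson with mean $\alpha\Delta^d$. By the Cauchy–Schwarz inequality, the intensity differs from $\alpha$, respectively $p\alpha$, by at most

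$$
\alpha\big(\eta+2\,\mathbb P(z\text{ is not }0\text{-shielded})^{1/2}\big). \tag{A.7}
$$

By Lemma A.6(i) and (A.6), this is at most $\varepsilon_0\alpha$ at all times, and hence also in the limit.

*Finite disturbances.* Compare the disturbed and undisturbed solutions, both started at time zero. Almost surely, exceptional trees are present in only finitely many cells. With probability tending to one as $N'\to\infty$, property (H$_0$) therefore holds at all cells of norm greater than $4RT_{N'}$. Apply Lemma A.6(ii), the bound (A.6) and the agreement claim. Letting time, then $N'$, and then $N$ tend to infinity shows that the two solutions have the same limit.

*Uniqueness.* Let the sign be dominant. Compare an arbitrary admissible initial state with the stand of this sign, both started at time zero. Fix $N\ge1$, and let $z$ be a cell in a fixed column whose row tends to infinity.

Tile a slab centred on row $\lfloor t(z)/2\rfloor$ by cubes of radius $\lceil T_{N+1}\rceil$. Enumerate them by distance from a first cube, whose centre $z_*$ has $|y(z-z_*)|$ bounded. We look for a cube in which the chosen phase has appeared by chance.

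For the sign $-$, call a cube *successful* if it has no small recruits. For the sign $+$, give each cell an independent sequence of size classes, to be used by its recruits in order of arrival. Call a cube successful if the first $\lceil2\alpha\rceil$ entries are "large" in each of its cells. Away from exceptional trees, sound cells of a successful cube are good. For $+$ this follows from (F1) and Lemma A.3.

The cubes succeed independently, with a probability in $(0,1/2]$ that does not depend on $z$. So the index of the first successful cube is tight. Condition on this index.

The input in that cube is then obtained from an unconditioned input by deleting small recruits ($-$) or by making some recruits large ($+$). Neither operation creates a fault, because of the exceptions in (F1). Each earlier cube has conditional density at most $2$, and the cubes remain independent. Whether a cell is a fault depends on at most $2^d$ cubes. Hence Lemma A.2 holds conditionally, with $4\cdot2^{2^d}$ in place of $4$, and so does (A.6).

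Move the origin to the centre of the successful cube. By tightness, $|y(z)|\le\kappa t(z)/8$ with probability tending to one. By admissibility, only $O(t(z)^d\log t(z))$ exceptional trees are located near the columns of $\Omega$. Each survives until the slab with probability exponentially small in $t(z)$. So, with probability tending to one, none is present near $\Omega$ or the cube.

Lemma A.6(iii) and the agreement claim now show that the solutions differ in $z$ with probability at most $2e^{-2^N\tau/10}+o(1)$. Letting $N\to\infty$ proves (c). Integrating this convergence against a stationary law shows that the stationary law is unique. ∎

*Proof of Corollary 4.1.* For $\zeta\neq0$, take $\theta=1/2$ and $m_1<1-c$, and apply Proposition 3.1 and Theorem 4.1. The conditions on $w$, $q$ and $\varepsilon$ persist under small changes of the parameters. The subsequent thresholds for $r,\gamma,\alpha,\lambda$ are locally uniform in the parameters chosen before them. This gives an open set. For $\zeta=0$ we have $D=1/2$, and Theorem 4.1(c) applies. ∎

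### A.7 Proof of Theorem 4.2

(a) Use the sign $-$, and give size zero to all trees outside the study region. Cells outside the region are then good. For cells inside it, Lemma A.3 remains valid, since its proof for this sign uses only upper bounds on the other trees and one large recruit in the same column.

Regard the initial trees in the region as exceptional. Those with lifetime greater than $\tau$ already cause faults. So (H$_0$) can fail only at cells of norm at most $CS$. Let $N'$ be minimal with $4RT_{N'}\ge CS$. Then $T_{N'}\le C'S\log^2S$. Lemma A.6(ii) with $N=0$, together with (A.6) and (A.7), gives the assertion.

(b) The statement for $\mathbb R^d$ was proved in (A.7). For the torus, use the sign $+$ and extend the input periodically. Let $N$ be maximal with $T_{N+2}\le S/2$. Since $\log T_n=(2+o(1))n\log n$, we have $2^N\ge S^{1/(5\log\log S)}$ for large $S$. For $n\le N$, the event $\{z\in\mathcal F_n\}$ involves less than one spatial period, so the estimates leading to (A.6) still hold.

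Let $z$ be a cell at time $t$. Suppose that no point of $\mathcal F_n$ lies within distance $T_{n+2}$ of $z$, for any $n<N$. Suppose also that $\mathcal F_N$ has no point between the rows $-\rho$ and $t(z)+3\rho$. By Lemma A.5, a point of $\mathcal B_0$ within distance $3T_0$ of $z$ would then lie in $\mathcal B_N$ and start an infinite path of $N$-steps. This is impossible, so $z$ is $0$-shielded.

These suppositions fail with probability at most

$$
e^{-\tau/10}+C(1+t)S^de^{-2^N\tau/10}.
$$

The second term tends to zero as $S\to\infty$, uniformly for $t\le\exp(2^N)$. Now apply (A.7). ∎
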